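# ON THE SPURIOUS CATEGORIES PRODUCED BY LEARNING WITH CONTINUOUS ORTHONORMAL SYSTEMS ON AN INTERVAL

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction and Summary.

Many learning procedures in pattern recognition represent an unknown function by finitely many orthonormal functions and estimate the coefficients from observed patterns. K. Tanaka [12] proved that the coefficients can be learned even from dependent patterns, provided that the relevant conditional expectations change slowly. His theorems allow any orthonormal system $\varphi_1,\dots,\varphi_N$. With a teacher, the unknown function is the Bayes decision function $D$, whose sign gives the category. Without a teacher, it is the limiting density $f$ of the patterns, and he proposes to regard each mode of $f$ as a category.

What the algorithms deliver in the limit are the orthogonal projections $PD$ and $Pf$ on the span $V$ of the system. We ask how far a good choice of the system can improve the convergence of coefficients to a recovery of the categories themselves.

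On an interval, a histogram never adds a sign change or a mode. Trigonometric sums show the Gibbs phenomenon, and Shim and Volkmer [10] established it for wavelet expansions under mild regularity and decay conditions. Jameson and Pinkus [6] characterized the finite-dimensional ranges of positive projections, and Lewicki and Prophet [7] studied which shapes a projection onto polynomials can preserve. The modes of kernel estimates are treated in [5] and [11]. These works concern particular families of functions, or decide whether a shape is preserved at all. We know of no earlier lower bound on the *number* of spurious oscillations for general orthonormal systems.

We give such bounds for systems of $N\ge2$ continuous functions on $[0,1]$.

**(I)** If $V$ contains a strictly positive function, there is a problem whose Bayes rule is constant and whose learned decision function changes sign at least $N-1$ times. This number is best possible.

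**(II)** If the system is Lipschitz and $V$ contains $1$ and $x$, some increasing density has a projection with at least $\lfloor N/2\rfloor$ modes. This is best possible for even $N$.

**(III)** Let $\rho(V)$ be the supremum of the factor by which $P$ multiplies the number of modes of a continuous density. Among all systems with $1\in V$,
$$\tfrac12\sqrt{N-1}-1\ \le\ \inf_V\rho(V)\ \le\ 2\sqrt N+4 .$$
The Legendre and trigonometric systems have $\rho(V)$ of order $N$. Thus the choice of system can reduce the factor to the order $\sqrt N$, and no further.

**(IV)** For every infinite orthonormal sequence of $C^1$ functions whose span is dense in $C^1[0,1]$, there is a single continuous monotone density whose $N$-term projections have at least $(\frac12-o(1))N$ modes along a subsequence.

The lower bounds already hold for independent, identically distributed patterns, and they persist however long the learning continues. They count oscillations and do not bound their depth. They concern categories read directly from the series. Nonlinear procedures can control the number of modes ([3], [4]).

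Section 2 contains four lemmas, and Section 3 describes the algorithms and their limits. Statement (I) is proved in Section 4, and (II)–(IV) in Section 5.

## § 2. Preliminaries.

Let $X=[0,1]$. Let $\varphi_1,\dots,\varphi_N$, $N\ge2$, be real continuous functions, orthonormal in $L^2(X)$. We write $V$ for their span, $Pf=\sum_j\langle f,\varphi_j\rangle\varphi_j$, and $\|\cdot\|$ for the supremum norm.

For a function $u$ and a set $A\subset X$, let $M(u;A)$ be the supremum of the integers $m$ for which $A$ contains points with
$$x_1<y_1<x_2<\dots<y_{m-1}<x_m,\qquad u(y_i)<\min\{u(x_i),u(x_{i+1})\}. \tag{2.1}$$
The *number of modes* of $u$ is $M(u)=M(u;X)$. For a continuous piecewise monotone function this counts the peaks, including those at the end points, a flat peak being counted once. A monotone function has one mode.

For $I=[a,b]$ put $\Delta_Iu=u(b)-u(a)$. We call $I$ a *rise* of $u$ if $\Delta_Iu>0$, and a *fall* if $\Delta_Iu<0$. Intervals are *successive* if each ends no later than the next begins. We use the following elementary facts.

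(M1) If $u_k\to u$ pointwise, then $\liminf M(u_k;A)\ge M(u;A)$.

(M2) $M(u)\ge m$ if and only if there are $2m-2$ successive intervals which are in turn a fall, a rise, …, a fall, a rise. The points (2.1) can be chosen among their end points.

(M3) If $X$ is divided into $L$ closed intervals on each of which $u$ is monotone, then $M(u)\le L/2+1$. A continuous $u$ with $M(u)=s<\infty$ admits such a division with $L\le 2s$.

The first lemma is known. For finite $T$ it is the zigzag theorem of [1], [2]. We recall how it follows from two classical results.

**LEMMA 1.** *Let $T\subset\mathbb R$ be compact, and let $E\subset C(T)$ be a subspace of dimension $d\ge1$. There are $v\in E$ and $t_1<\dots<t_d$ in $T$ such that $|v|\le1$ and $v(t_i)=(-1)^{i-1}$.*

PROOF. The case $d=1$ is clear. By the theorem of Krein, Krasnosel'skii and Milman [9, Chapter II], if $E,U$ are finite-dimensional subspaces of a normed space and $\dim E>\dim U$, some $v\in E$ satisfies $\|v\|=\operatorname{dist}(v,U)=1$. Take for $U$ the polynomials of degree at most $d-2$. Zero is then a best approximation to $v$ from $U$, and Chebyshev's alternation theorem gives the points, after replacing $v$ by $-v$ if necessary. ∎

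**LEMMA 2.** *Let $H\subset C(X)$ be a linear space and let $A\subset X$. Suppose that every element of $V$ orthogonal to $H$ vanishes on $A$. Then for each $w\in V$ there is $h\in H$ with $Ph=w$ on $A$.*

PROOF. Write $w=Ph+\kappa$, where $h\in H$ and $\kappa\in V$ is orthogonal to $PH$. For all $h'\in H$ we have $\langle\kappa,h'\rangle=\langle\kappa,Ph'\rangle=0$. Hence $\kappa=0$ on $A$. ∎

For a continuous $G$ of bounded variation, let $S(G)$ be the support of the measure $dG$. It consists of the points having no neighbourhood on which $G$ is constant. The next lemma says that on this set, every small perturbation within $V$ is produced by an input with the same monotonicity as $G$.

**LEMMA 3.** *Let $G\in V$ be of bounded variation, and let $w_k\to0$ in $V$. For all large $k$ there are continuous functions $f_k,b_k$ such that*
$$df_k=(1+b_k)\,dG,\qquad \|b_k\|\le1,\qquad Pf_k=G+w_k\ \text{ on }S(G),$$
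*and $f_k\to G$ uniformly.*

PROOF. Let $H$ consist of the functions $c+\int_0^x b\,dG$ with $c\in\mathbb R$ and $b\in C(X)$. Suppose that $\kappa\in V$ is orthogonal to $H$, and put $\Phi(y)=\int_y^1\kappa(x)\,dx$. By Fubini's theorem, $\int\Phi b\,dG=0$ for every $b\in C(X)$. Thus $\Phi=0$ on $S(G)$.

Since $G$ is continuous, $S(G)$ has no isolated point. Since $\kappa$ is continuous, $\Phi$ is differentiable everywhere. Therefore $\kappa=-\Phi'=0$ on $S(G)$.

Lemma 2 now gives $h_j\in H$ with $Ph_j=\varphi_j$ on $S(G)$. The functions $f_k=G+\sum_j\langle w_k,\varphi_j\rangle h_j$ have the required properties. ∎

We call $g\in V$ a *guide with $L$ pieces* if it satisfies the following conditions.

(2.2) There are points $0=a_0<\dots<a_L=1$ such that $g$ is monotone on each $[a_{i-1},a_i]$.

(2.3) On every interval where $g$ is constant, all elements of $V$ are constant.

An interval contained in one piece $[a_{i-1},a_i]$ is called *simple*. A function $v$ is *dominated* by $g$ if there is a constant $C$ with $|\Delta_Iv|\le C|\Delta_Ig|$ for all simple $I$. A continuous function $f$ *follows* $g$ if $\Delta_If$ is a non-negative multiple of $\Delta_Ig$ for each simple $I$. In that case every rise or fall of $f$ contains one of the same kind for $g$, so that $M(f)\le M(g)$ by (M2).

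**LEMMA 4.** *Let $g$ be a guide with $L$ pieces, and let $F\subset X$ consist of $r$ points, $1\le r<N$. Put*
$$q=\begin{cases}\lceil (N-r)/2\rceil&\text{if every element of $V$ is dominated by $g$,}\\ \lceil (N-r)/4\rceil&\text{otherwise.}\end{cases}$$
*There is $G\in V$ which follows $g$, equals $g$ on $F$, and is a uniform limit of functions $f$ that follow $g$ and satisfy*
$$M(Pf)\ge q-L-1. \tag{2.4}$$
*If $g$ is non-decreasing, (2.4) may be replaced by $M(Pf)\ge q$.*

PROOF. The space $W=\{v\in V: v=0\text{ on }F\}$ has dimension at least $N-r$. Let $W_1$ be the subspace of its dominated elements, and write $W=W_1\oplus W_2$. Let $E$ be a summand of largest dimension, and put $d=\dim E$. Then $d\ge2q-1$.

*Step 1: construction of $G$.* Take finite sets $\Pi_1\subset\Pi_2\subset\cdots$ with dense union, containing $F$ and all the $a_i$. As $V$ is finite-dimensional, we may assume that no non-zero element of $V$ vanishes on $\Pi_1$. The intervals between consecutive points of $\Pi_k$ will be called its cells.

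Associate with $v\in E$ the vector $(\Delta_Iv/|\Delta_Ig|)$, indexed from left to right by the cells with $\Delta_Ig\ne0$. On the other cells $\Delta_Iv=0$ by (2.3). If the vector is zero, then $v$ is constant on $\Pi_k$ and vanishes on $F$, so $v=0$. The map is therefore injective.

Lemma 1 gives $v_k\in E$ with $|\Delta_Iv_k|\le|\Delta_Ig|$ on every cell of $\Pi_k$, and successive cells $I_{k,1},\dots,I_{k,d}$ with
$$\Delta_{I_{k,i}}v_k=(-1)^{i-1}|\Delta_{I_{k,i}}g|\ne0. \tag{2.5}$$
On $\Pi_1$, the $v_k$ are bounded by the total variation of $g$. Passing to a subsequence, we have $v_k\to v\in E$. Summing over cells and using continuity, we obtain
$$|\Delta_Iv|\le|\Delta_Ig|\qquad\text{for every simple }I. \tag{2.6}$$
Hence $G=g+v$ follows $g$ and equals $g$ on $F$. The functions supplied by Lemma 3 for this $G$ also follow $g$.

*Step 2: the case $E=W_2$.* By (2.6), $v\in W_1\cap W_2$. Thus $v=0$ and $G=g$. Lemma 3, with $w_k=2v_k$, gives $f_k\to g$ such that $Pf_k=g+2v_k$ on $S(g)$. By (2.3), both sides are constant on the closure of each component of $X\setminus S(g)$, so they agree on all of $X$.

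By (2.5), the cells $I_{k,i}$ are alternately rises and falls of $Pf_k$, beginning with a rise. Since $d\ge2q-1$, (M2) gives $M(Pf_k)\ge q$.

*Step 3: the case $E=W_1$.* The least constant of domination is a seminorm on the finite-dimensional space $E$. Hence $|\Delta_I(v_k-v)|\le\varepsilon_k|\Delta_Ig|$ for all simple $I$, where $\varepsilon_k\to0$. For $0<\eta<1$ put
$$G_\eta=G-\eta g=(1-\eta)g+v,$$
and choose $k$ with $\varepsilon_k<\eta$. Then (2.5) gives
$$(-1)^{i-1}\Delta_{I_{k,i}}G_\eta\ge(\eta-\varepsilon_k)|\Delta_{I_{k,i}}g|>0. \tag{2.7}$$
Thus $M(G_\eta)\ge q$. Along a sequence $\eta\to0$, Lemma 3 gives $f_\eta\to G$ with $Pf_\eta=G_\eta$ on $S=S(G)$. It remains to bound $M(G_\eta;S)$ from below.

Put $A=S\cup\{a_0,\dots,a_L\}$. On the closure of a component of $X\setminus A$, the function $G$ is constant and $g$ is monotone, so $G_\eta$ is monotone. Take points (2.1) for $G_\eta$ with $m=q$. If $x_i$ lies in such a component, move it to an end of the component without decreasing $G_\eta$. It cannot reach a neighbouring $y$-point, because the value there is smaller. Move the $y_i$ in the same way, without increasing $G_\eta$. This shows that $M(G_\eta;A)\ge q$.

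Deleting one point from a set lowers $M$ by at most one, since in (2.1) we can delete that point together with a suitable neighbour. Hence $M(G_\eta;S)\ge q-L-1$, which proves (2.4).

Finally let $g$ be non-decreasing, and take $L=1$. By (2.7), $G$ is not constant. Put $\sigma=\min S$ and $\tau=\max S$. The function $G_\eta$ is non-increasing on $[0,\sigma]$ and on $[\tau,1]$, so each of its rises meets $[\sigma,\tau]$ in a rise. The first $2q-1$ cells in (2.7) begin and end with a rise. We may therefore choose the points (2.1) in $[\sigma,\tau]$. After being moved, they lie in $A\cap[\sigma,\tau]=S$. Thus $M(G_\eta;S)\ge q$. ∎

## § 3. The Model and the limits of the learning algorithms.

An outcome at instant $n$ consists of a pattern $x^n\in X$ and a category $\theta^n$. With a teacher there are two categories, and we put $z^n=1$ or $-1$ according as $\theta^n=\theta_1$ or $\theta_2$. In self-learning we put $z^n=1$. For a fixed system, the algorithms (4.9) and (5.9) of [12] are
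$$c_j^{(n)}=c_j^{(n-1)}+\gamma_n\{z^n\varphi_j(x^n)-c_j^{(n-1)}\},\qquad c_j^{(0)}=0, \tag{3.1}$$
where $\gamma_n\ge0$, $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$. We denote the series $\sum_jc_j^{(n)}\varphi_j$ by $\hat D_n$ in the first case and by $\hat f_n$ in the second.

Let the outcomes be independent with a common density $p(x,\theta)$, and put
$$D(x)=p(x,\theta_1)-p(x,\theta_2),\qquad f(x)=\sum_\theta p(x,\theta).$$
The conditional means of $z^n\varphi_j(x^n)$ are constant and the conditional variances are bounded. Theorems 4.1 and 5.1 of [12] then state that each $c_j^{(n)}$ converges to the corresponding mean with probability one. Consequently
$$\|\hat D_n-PD\|\to0,\qquad\|\hat f_n-Pf\|\to0\qquad\text{with probability one.} \tag{3.2}$$
The limits are the same for dependent outcomes which satisfy the hypotheses of those theorems and whose conditional densities converge to $p$ in $L^1$ with probability one.

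By (3.2) and (M1),
$$\liminf_{n\to\infty}M(\hat f_n)\ge M(Pf)\qquad\text{with probability one.} \tag{3.3}$$
Likewise, any finite alternation of strict signs of $PD$ is eventually shared by $\hat D_n$. Lower bounds for the projections are therefore lower bounds for the algorithms, for every admissible sequence $\{\gamma_n\}$.

## § 4. Spurious decision regions in learning with a teacher.

We consider the easiest possible problem, in which every pattern belongs to $\theta_1$. Then $D$ is the density of the patterns, and the Bayes rule is constant and makes no error.

**THEOREM 4.1.** *Suppose that $V$ contains a strictly positive function. Then there are a strictly positive continuous density $D$ and points $t_1<\dots<t_N$ such that*
$$(-1)^{i-1}PD(t_i)>0,\qquad i=1,\dots,N.$$
*Hence, with probability one, $\hat D_n$ changes sign at least $N-1$ times for all large $n$.*

PROOF. Let $g\in V$ be strictly positive. Lemma 1, applied to $\{v/g:v\in V\}$, gives $v\in V$ and $t_1<\dots<t_N$ with $|v|\le g$ and $v(t_i)=(-1)^{i-1}g(t_i)$. The function $G=g+v$ is non-negative. It equals $2g$ at $t_i$ for odd $i$ and vanishes there for even $i$.

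For each even $i$, replace $t_i$ by the first zero of $G$ to the right of $t_{i-1}$. The order is preserved, and all the points now lie in the closure $A$ of $\{G>0\}$.

Let $H=\{bG:b\in C(X)\}$. If $\kappa\in V$ is orthogonal to $H$, then $\int\kappa^2G\,dx=0$, so $\kappa=0$ on $A$ by continuity. Lemma 2 gives $b\in C(X)$ with $P(bG)=2g$ on $A$. Choose $0<\eta<1$ with $\eta\|b\|\le1$, and put
$$D=(1-\eta b)G+\eta g .$$
Then $D>0$ on $X$, and $PD=G-\eta g$ on $A$. This has the required signs at the $t_i$. Dividing $D$ by its integral finishes the proof. ∎

**EXAMPLE 4.1.** For the Legendre system, $PD$ is a polynomial of degree less than $N$. Thus the number $N-1$ cannot be increased.

**EXAMPLE 4.2.** The normalized indicators of the cells of a partition span the constants, and their projection preserves positivity. So continuity is needed. Non-negative continuous functions with disjoint supports also give a positive projection, so the hypothesis on $V$ cannot be omitted. Finally, piecewise linear interpolation is a positive projection onto a space of continuous functions containing $1$. So the orthogonality of $P$ is needed as well.

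## § 5. Spurious categories in self-learning.

We begin with a single category.

**THEOREM 5.1.** *Suppose that $V$ contains $1$ and a strictly increasing function $g$. Then there is a positive, strictly increasing, continuous density $f$ with*
$$M(Pf)\ge (N-1)/4 .$$
*If every $\varphi_j$ is dominated by $g$, in particular if $g(x)=x$ and the system is Lipschitz, then $f$ can be chosen with*
$$M(Pf)\ge\lfloor N/2\rfloor. \tag{5.1}$$

PROOF. The function $g$ is a guide. Lemma 4 with $F=\{0\}$ gives a continuous non-decreasing $f$ satisfying the stated bound. By (M1), the bound survives the addition of a small positive multiple of $g$. Since $P1=1$, we can then add a large constant and normalize, without changing $M(Pf)$. ∎

We next assume only that $1\in V$, which means that $P$ preserves total mass. Put
$$\rho(V)=\sup\frac{M(Pf)}{M(f)},\qquad e(V)=\sup\{M(Pf)-M(f)\},$$
where the suprema are over continuous densities with finitely many modes. The argument applies $P$ twice. If a monotone density has a projection with few modes, then that projection serves as a guide.

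**THEOREM 5.2.** *Let $1\in V$, and let $s$ be a positive integer. At least one of the following holds:*

(5.2) *some continuous non-decreasing density has $M(Pf)>s$;*

(5.3) *some continuous density has $M(f)\le s$ and $M(Pf)\ge\frac{N-1}{4}-2s-1$.*

*Consequently*
$$\rho(V)\ge\tfrac12\sqrt{N-1}-1,\qquad e(V)\ge\frac{N-17}{16}. \tag{5.4}$$

PROOF. Suppose that (5.2) fails. Let $\mathcal C$ be the convex cone of projections of positive, continuous, non-decreasing functions. Every polynomial is a difference of two such functions. Hence $\mathcal C$ spans $V$, and so has an interior point.

For each non-degenerate interval with rational end points, the elements of $V$ that are constant on it form a subspace. Countably many proper subspaces cannot cover an open set. We can therefore choose $g\in\mathcal C$ outside all of these subspaces that are proper. This $g$ satisfies (2.3).

Since $M(g)\le s$, (M3) shows that $g$ is a guide with at most $2s$ pieces. Lemma 4 with $F=\{0\}$ gives a continuous $f$ satisfying both inequalities in (5.3). Adding a constant and normalizing makes it a density.

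For (5.4), we may suppose that the quantity concerned is finite. Write $\rho=\rho(V)\ge1$ and take $s=\lfloor\rho\rfloor$. Then (5.2) fails, and (5.3) gives
$$\rho^2\ge\rho M(f)\ge M(Pf)\ge\frac{N-1}{4}-2\rho-1 .$$
Thus $(\rho+1)^2\ge(N-1)/4$.

Similarly, write $e=e(V)\ge0$ and take $s=e+1$. Again (5.2) fails, and (5.3) gives $e\ge(N-1)/4-3(e+1)-1$. This is the second bound. ∎

The square root in (5.4) is the true order. In the following construction, most of the dimension of $V$ lies in about $\sqrt N$ short intervals. Wherever the density is monotone, one steep function suppresses all oscillation in the corresponding interval.

**THEOREM 5.3.** *For every $N\ge2$ there is an orthonormal system of $N$ continuous piecewise polynomial functions, whose span contains $1$, such that*
$$M(Pf)\le4\left\lceil\tfrac12\sqrt N\right\rceil M(f) \tag{5.5}$$
*for every continuous density $f$. As $N\to\infty$, the corresponding projections converge strongly to the identity on $L^2(X)$.*

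PROOF. *Step 1: one block.* Fix an integer $m\ge0$. Among the polynomials of degree at most $m+3$ on $[-1,1]$, choose an $m$-dimensional space $U$ whose elements vanish at $\pm1$ and are orthogonal to $1$ and $x$. Extend them by zero.

For $0<\varepsilon\le1/4$, let $U_\varepsilon=\{u(\cdot/\varepsilon):u\in U\}$, and let $Q_\varepsilon$ be the orthogonal projection onto it. Let $\omega$ be the oscillation of a continuous function $f$ on $[-\varepsilon,\varepsilon]$. Since $Q_\varepsilon$ annihilates constants, a change of scale gives
$$|(Q_\varepsilon f)'|\le C_m\,\omega/\varepsilon\qquad\text{on }(-\varepsilon,\varepsilon), \tag{5.6}$$
where $C_m$ does not depend on $\varepsilon$ or $f$.

Let $\psi$ be the odd function on $[-1,1]$ which interpolates linearly the values
$$\psi(0)=0,\qquad\psi(\varepsilon)=\varepsilon^{-1/2},\qquad\psi(2\varepsilon)=1,\qquad\psi(1)=0 .$$
It is linear on $[-\varepsilon,\varepsilon]$, and hence orthogonal to $U_\varepsilon$. It decreases on $[-1,-\varepsilon]$ and on $[\varepsilon,1]$, and $\int\psi^2dx\le6$.

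Put $Z_m=U_\varepsilon\oplus\mathbb R\psi$. This space has dimension $m+1$. Its elements are continuous, vanish at $\pm1$ and have integral zero. Each has at most $m+5$ monotone pieces, namely at most $m+3$ in $[-\varepsilon,\varepsilon]$ and two outside.

Now let $f$ be non-decreasing on $[-1,1]$. Then
$$\langle f,\psi\rangle=\int_0^1\{f(x)-f(-x)\}\psi(x)\,dx\ge\omega\int_{2\varepsilon}^1\psi\,dx\ge\frac\omega4 .$$
Its projection on $Z_m$ is therefore $a\psi+Q_\varepsilon f$ with $a\ge\omega/24$. By (5.6), the derivative of this projection on $(-\varepsilon,\varepsilon)$ is at least
$$\frac\omega\varepsilon\left(\frac{1}{24\sqrt\varepsilon}-C_m\right).$$
Fix $\varepsilon$ so small that the bracket is positive. The projection of every non-decreasing function then has at most three monotone pieces. By linearity, the same is true for every non-increasing function.

*Step 2: the system.* Put $n=\lceil\frac12\sqrt N\rceil$, so that $2n\le N\le4n^2$. Choose integers $m_i\ge0$ with
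$$\sum_{i=1}^n(m_i+2)=N,\qquad m_i+2\le4n .$$
Divide $X$ into $2n-1$ equal intervals. Call the odd-numbered ones blocks and the others gaps. Let $V^0$ be the $n$-dimensional space of continuous functions that are constant on each block and linear on each gap. In the $i$-th block place an affinely rescaled copy of $Z_{m_i}$, extended by zero.

These $n+1$ spaces are mutually orthogonal. Their sum $V$ has dimension $N$ and contains $1$. We take any orthonormal basis of $V$.

On a block, $Pf$ is a constant plus the projection of $f$ on the copy of $Z_{m_i}$ there. On a gap it is linear. If $M(f)=s<\infty$, then by (M3) there are at most $2s-1$ blocks on which $f$ is not monotone. Each of them contributes at most $m_i+2\le4n$ pieces beyond the usual three. Hence the number of monotone pieces of $Pf$ is at most
$$(n-1)+3n+4n(2s-1)=8ns-1 .$$
By (M3), the integer $M(Pf)$ is at most $4ns$. This is (5.5).

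Finally, the distance of any continuous function from $V^0$ tends to zero as $N\to\infty$. Since $V^0\subset V$, the assertion on convergence follows. ∎

Theorem 5.3 concerns the limit $Pf$. At a finite instant, sampling errors may add further modes to $\hat f_n$. The spaces constructed for different $N$ are not claimed to be nested.

So far the unfavourable density has depended on $N$. We now let $N$ increase and keep the density fixed. Let $\mathcal D$ be the complete metric space of continuous non-decreasing densities with the uniform metric. Let $\ell(u)$ be the supremum of the lengths of the intervals $J$ with $M(u;J)=1$.

**THEOREM 5.4.** *Let $\varphi_1,\varphi_2,\dots$ be an orthonormal sequence of $C^1$ functions whose span is dense in $C^1(X)$. Let $P_N$ be the projection on the span $V_N$ of the first $N$ of them. For all $f$ in a dense $G_\delta$ subset of $\mathcal D$,*
$$\limsup_{N\to\infty}\frac{M(P_Nf)}{N}\ge\frac12,\qquad\liminf_{N\to\infty}\ell(P_Nf)=0. \tag{5.7}$$

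PROOF. Fix $k\ge3$ and put $J_i=[(i-1)/k,\,i/k]$. Consider two properties of $f$:

(5.8) for some $N\ge k$, $M(P_Nf)\ge(\frac12-\frac1k)N$;

(5.9) for some $N\ge k$, $M(P_Nf;J_i)\ge2$ for all $i=1,\dots,k$.

By (M1), each defines an open subset of $\mathcal D$. In (5.9) we have $\ell(P_Nf)\le2/k$. By Baire's theorem, it is enough to prove that both sets are dense for every $k$.

Every member of $\mathcal D$ is a uniform limit of positive polynomials with positive derivative. By the hypothesis, it is therefore a uniform limit of functions $g\in\bigcup_NV_N$ with $g>0$ and $g'>0$ on $X$. It suffices to approximate such a $g$ uniformly by continuous non-decreasing functions with the property in question. Close approximations are positive and can be normalized. Fix $\varepsilon>0$.

For (5.8), choose a finite set $F$ containing $0$ and $1$, such that $g$ increases by less than $\varepsilon$ between consecutive points. For large $N$, the function $g$ is a guide for $V_N$ and dominates all its elements. The function $G$ of Lemma 4 is non-decreasing and equals $g$ on $F$, so $\|G-g\|<\varepsilon$. It is a uniform limit of continuous non-decreasing $f$ with $M(P_Nf)\ge(N-|F|)/2$. For large $N$ this gives (5.8).

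For (5.9), choose short closed intervals $B_i$ in the interiors of the $J_i$. Choose continuous functions $\beta_i$ supported in $B_i$, with $0\le\beta_i\le2g'$ and with $\beta_i=2g'$ at the midpoint of $B_i$. If the $B_i$ are short enough, approximation of $\int_0^x\beta_i$ in $C^1(X)$ gives $u_i\in\bigcup_NV_N$ with
$$\sum_i\|u_i\|<\varepsilon,\qquad\sum_i\|u_i'-\beta_i\|<\min_Xg' .$$
For $t\in[0,1]^k$ put $G_t=g-\sum_it_iu_i$. Then $G_t'>0$ outside $\bigcup_iB_i$. The continuous function $\mu_i(t)=\min_{B_i}G_t'$ is positive on the face $t_i=0$ and negative on the face $t_i=1$. By the Poincaré–Miranda theorem [8], continuous functions with these signs on opposite faces of a cube have a common zero $t$.

For this $t$, the function $G=G_t$ is non-decreasing, $\|G-g\|<\varepsilon$, and $G'$ has a zero in each $B_i$. Let $\zeta_i$ be its last zero in $J_i$. Then $G'>0$ on $(\zeta_i,i/k]$, and so $[\zeta_i,i/k]\subset S(G)$. For small $\eta>0$, the derivative of $G-\eta g$ is negative at $\zeta_i$ and positive at $i/k$. Thus $G-\eta g$ has a fall followed by a rise in $[\zeta_i,i/k]$.

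Take $N\ge k$ with $g,G\in V_N$. Along a sequence $\eta\to0$, Lemma 3 gives continuous non-decreasing $f_\eta\to G$ with $P_Nf_\eta=G-\eta g$ on $S(G)$. These functions satisfy (5.9). ∎

The second part of (5.7) shows that the spurious categories affect the whole population. Divide $X$ into intervals on each of which $P_Nf$ has one mode, and regard them as the learned categories. Two independent patterns fall in the same one with probability at most $\|f\|\,\ell(P_Nf)$. This tends to zero along a subsequence, although $f$ has only one category.

**EXAMPLE 5.1.** A polynomial of degree less than $N$ has at most $\lceil N/2\rceil$ modes, by (M3). The Legendre system therefore shows that (5.1) is best possible for even $N$. It also shows that the order of the bound on $e(V)$ in (5.4), and the constant $\frac12$ in (5.7), are best possible.

**EXAMPLE 5.2.** Consider any infinite continuous orthonormal sequence in which $\varphi_1=1$ and $\varphi_2$ is strictly monotone on each of $L$ pieces. The Legendre, cosine and trigonometric systems are of this kind. The function $\varphi_2$ is a guide for every $V_N$ with $N\ge2$. Lemma 4 gives
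$$\rho(V_N)\ge\frac{(N-1)/4-L-1}{M(\varphi_2)} .$$
Hence no such sequence attains the optimal order $\sqrt N$.

## § 6. Acknowledgement

The question comes from the proposal in § 5 of Tanaka [12] to identify categories with modes, and the convergence (3.2) is a special case of his theorems. Lemma 1 is due to the authors cited with it. The use of Baire's theorem in Theorem 5.4 is the classical method of condensation of singularities.

## References

[1] CHALENDAR, I., FRICAIN, E., POPOV, A. I., TIMOTIN, D. and TROITSKY, V. G.: *Finitely strictly singular operators between James spaces,* J. Funct. Anal., Vol. 256, (2009), 1258–1268.

[2] CHALENDAR, I., FRICAIN, E. and TIMOTIN, D.: *A note on James spaces and superstrictly singular operators,* arXiv:0805.3409, (2008).

[3] DAVIES, P. L. and KOVAC, A.: *Densities, spectral densities and modality,* Ann. Statist., Vol. 32, (2004), 1093–1136.

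[4] DONOHO, D. L.: *One-sided inference about functionals of a density,* Ann. Statist., Vol. 16, (1988), 1390–1420.

[5] HALL, P., MINNOTTE, M. C. and ZHANG, C.: *Bump hunting with non-Gaussian kernels,* Ann. Statist., Vol. 32, (2004), 2124–2141.

[6] JAMESON, G. J. O. and PINKUS, A.: *Positive and minimal projections in function spaces,* J. Approx. Theory, Vol. 37, (1983), 182–195.

[7] LEWICKI, G. and PROPHET, M.: *Minimal multi-convex projections,* Studia Math., Vol. 178, (2007), 99–124.

[8] MIRANDA, C.: *Un'osservazione su un teorema di Brouwer,* Boll. Un. Mat. Ital. (2), Vol. 3, (1940), 5–7.

[9] PINKUS, A.: *"n-Widths in Approximation Theory",* Springer, Berlin, 1985.

[10] SHIM, H.-T. and VOLKMER, H.: *On the Gibbs phenomenon for wavelet expansions,* J. Approx. Theory, Vol. 84, (1996), 74–95.

[11] SILVERMAN, B. W.: *Using kernel density estimates to investigate multimodality,* J. Roy. Statist. Soc. Ser. B, Vol. 43, (1981), 97–99.

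[12] TANAKA, K.: *On the pattern classification problems by learning (I),* Bull. Math. Statist., Vol. 14, No. 1/2, (1970), 31–49.
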